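# The Statistical Price of Training Score-Based Diffusion ODEs by High-Order Denoising Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based diffusion ODEs provide exact likelihoods, but first-order denoising score matching (DSM) does not control these likelihoods. Lu et al. (2022) therefore add second- and third-order DSM terms with weights $\lambda_1,\lambda_2$. In this work, we determine how much data these terms cost. We study well-specified parametric models of discrete data in dimension $d$ with atoms of mass at least $e^{-d}$, where first-order DSM coincides with maximum likelihood. We prove that high-order DSM multiplies the asymptotic KL error by a worst-case factor $\Theta(1+\lambda_1d+\lambda_2d^2)$, and that a term of order $k$ contributes $d^{k-1}$. The lower bound is attained by a one-parameter exponential family on binary vectors and has a finite-sample form. We further show that tuning cannot remove the cost. If an objective of any fixed order bounds the KL divergence of the ODE with constant $\Lambda$, then it loses a factor $\Omega(d/\Lambda)$ in efficiency. For score-based diffusion SDEs, there is no such conflict.

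## 1. Introduction

A score model defines two generative models, a stochastic differential equation ("ScoreSDE") and an ordinary differential equation ("ScoreODE") (Song et al., 2021a). For the ScoreSDE, first-order DSM with the likelihood weighting is maximum likelihood training in two senses. The objective bounds the KL divergence of every score model (Song et al., 2021b). Also, when the scores come from a parametric family of distributions, the resulting estimator is as efficient as maximum likelihood (Chewi et al., 2025).

For the ScoreODE, the first property fails. Lu et al. (2022) bound its KL divergence through the first-, second- and third-order score errors, and they design a high-order DSM objective that reduces all three. However, their analysis concerns the population objective. It leaves open whether the second property survives, and whether better weights or more orders could give both properties at once.

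In this paper, we answer both questions negatively, with matching bounds. We first show that high-order DSM solves the likelihood equation distorted by an explicit positive operator. We then prove that the part of this operator coming from order $j$ has norm $\Theta(d^{j-1})$ in the worst case. The extreme examples are error-correcting codes, whose posterior probabilities change across layers $\sqrt d$ times thinner than the noise scale.

Based on these estimates, we construct a family on which maximum likelihood has KL error $O(1/n)$ from $n$ samples, while the third-order objective with unit weights has error $\Omega(\min\{1,d^2/n\})$. Smaller weights restore efficiency but weaken the likelihood bound. The product of the two losses is always $\Omega(d)$.

## 2. Score-Based Diffusion ODEs and High-Order DSM

### 2.1. ScoreODEs of Parametric Families

We index the variance exploding process by its variance: $x_t=x_0+\sqrt t\,\epsilon$ with $\epsilon\sim\mathcal N(0,I_d)$. For a distribution $p$, let $p_t=p*\mathcal N(0,tI)$. A score model $s$ defines the ScoreODE
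$$\frac{dx}{dt}=-\frac12s(x,t).$$
If $s=\nabla\log p_t$ and the ODE starts from $p_T$, its marginals are $p_t$. We use this initialization, so there is no prior mismatch. The error on data $q$ is $\lim_{t\to0}D_{\rm KL}(q_t\|p_t^{\rm ODE})$.

We consider distributions on finitely many points $a_1,\dots,a_N\in\mathbb R^d$, with masses $\pi_i$. Smooth densities are treated in Remark 5.5. A *family* $(p_\theta)$ has a real parameter, a common support, and positive $C^1$ masses with $u_\theta:=\partial_\theta\log p_\theta\ne0$. Its score model is $s_\theta=\nabla\log p_{\theta,t}$. We observe $n$ independent samples from $q=p_{\theta^*}$. The ScoreODE error of $s_\theta$ is then $D_{\rm KL}(q\|p_\theta)$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\langle\cdot,\cdot\rangle_p$, $\|\cdot\|_p$ for the inner product and norm of $L^2(p)$. The trace of a symmetric tensor contracts two indices. We fix a maximal order $k\ge3$. Positive constants $c,C$ depend only on $k$.

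### 2.2. High-Order DSM Objectives

For $s=\nabla\log p_t$, define the residual of order $j$ by
$$R_j=-\nabla_z^j\Big[e^{-z\cdot\epsilon-|z|^2/2}\,\frac{p_t(x_t)}{p_t(x_t+\sqrt t\,z)}\Big]_{z=0}.\tag{1}$$
It equals $t^{j/2}\nabla^{j-1}s$ plus a polynomial in $\epsilon$ and the lower derivatives of $s$. With $\ell_1=\sqrt t\,s+\epsilon$ and $\ell_2=t\nabla s+I$, differentiation gives
$$R_1=\ell_1,\qquad R_2=\ell_2-\ell_1\ell_1^\top,\qquad \operatorname{tr}R_3=t^{3/2}\nabla\operatorname{div}s+\big(|\ell_1|^2I-\operatorname{tr}(\ell_2)I-2\ell_2\big)\ell_1 .$$
These are exactly the residuals of Lu et al. (2022, Section 4).

Take weights $\mu_1=1$ and $\mu_2,\dots,\mu_k,\nu_2,\nu_3\in[0,1]$, with all other $\nu_j=0$. Put
$$B_j(S,S')=\mu_j\langle S,S'\rangle+\nu_j\langle\operatorname{tr}S,\operatorname{tr}S'\rangle,\qquad \kappa(D)=\sum_{j=1}^k(\mu_j+\nu_j)D^{j-1}.$$
The objective is $\frac12\sum_j\int_0^\infty\mathbb E\,B_j(R_j,R_j)\,dt/t$. Gradients pass only through the leading term $t^{j/2}\nabla^{j-1}s$ of each residual. The choice $\mu_2=\nu_2=\lambda_1$, $\nu_3=\lambda_2$, with no further terms, is the stop-gradient objective of Lu et al. (2022, Section 5), with its log-uniform noise schedule extended to all noise levels. In that case
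$$\kappa(d)=1+2\lambda_1d+\lambda_2d^2.$$

The update from one example $a$, averaged over the noise, is
$$g_\theta(a)=-\sum_j\int_0^\infty\mathbb E\big[B_j(R_j,\;t^{j/2}\partial_\theta\nabla^{j-1}s_\theta)\,\big|\,x_0=a\big]\frac{dt}t .$$
Training follows $\dot\theta=\mathbb E_{\hat q}\,g_\theta$, where $\hat q$ is the empirical distribution. The *high-order DSM estimator* $\hat\theta$ is a consistent root of $\mathbb E_{\hat q}\,g_\theta=0$.

For a score error $e=s-\nabla\log q_t$, the quantity that this training aims to reduce is
$$\mathcal J(e)=\frac12\sum_j\int_0^\infty t^{j-1}\,\mathbb E_{q_t}B_j(\nabla^{j-1}e,\nabla^{j-1}e)\,dt,$$
where the two traces are $\operatorname{div}e$ and $\nabla\operatorname{div}e$.

## 3. Relationship between High-Order DSM and Maximum Likelihood

For a function $u$ on the support of $p$, let $u_t(x)=\mathbb E[u(x_0)\mid x_t=x]$. Define
$$\mathcal E_j(u)=\int_0^\infty t^{j-1}\mathbb E_{p_t}|\nabla^ju_t|^2dt,\qquad \mathcal T_j(u)=\int_0^\infty t^{j-1}\mathbb E_{p_t}|\operatorname{tr}\nabla^ju_t|^2dt .$$
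Let $Q$ be the symmetric bilinear form with $Q(u,u)=\sum_j(\mu_j\mathcal E_j(u)+\nu_j\mathcal T_j(u))$. Let $K_p$ be the operator with $Q(u,v)=\langle u,K_pv\rangle_p$.

**Theorem 3.1** (Proof in Appendix B). *For every family,*
$$g_\theta=K_{p_\theta}u_\theta .$$
*Consistent roots exist with probability tending to one, and $2n\,D_{\rm KL}(q\|p_{\hat\theta})$ converges in distribution to $\mathcal I Z^2$. Here $Z\sim\mathcal N(0,1)$ and*
$$\mathcal I=\frac{\|u\|_q^2\,\|K_qu\|_q^2}{\langle u,K_qu\rangle_q^2},\qquad u=u_{\theta^*}.\tag{2}$$

For first-order DSM, $K_p$ is the identity on mean-zero functions. Training is then likelihood ascent, and $\mathcal I=1$. In general, we call $\mathcal I$ the *inefficiency*: asymptotically, high-order DSM needs $\mathcal I$ times as many samples as maximum likelihood to reach the same error.

## 4. Sharp Bounds on High-Order Score Errors

Tilting $p$ in the direction $u$ changes its score of order $j$ in the direction $\nabla^ju_t$. Thus $\mathcal E_j$ and $\mathcal T_j$ measure the high-order score errors of a small tilt, while $\operatorname{Var}_p(u)$ measures its KL divergence. We now compare them.

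**Theorem 4.1** (Upper bound; proof in Appendix C). *Suppose that every atom of $p$ has mass at least $e^{-H}$, where $H\ge1$. Then $\mathcal E_1(u)=\operatorname{Var}_p(u)$, and for $2\le j\le k$,*
$$\mathcal E_j(u)\le CH^{j-1}\operatorname{Var}_p(u),\qquad \mathcal T_j(u)\le C(H+d)H^{j-2}\operatorname{Var}_p(u).$$

The bounds do not depend on the positions of the atoms. The next result shows that the powers of $H$ in the first bound are optimal, and that both bounds are optimal when $H\asymp d$.

**Theorem 4.2** (Lower bound; proof in Appendix D). *Let $p$ be uniform on $N\ge4$ unit vectors with pairwise inner products at most $1/2$, and let $H=\log(N-1)$. For the indicator $1_i$ of any atom,*
$$\mathcal E_j(1_i)\ge \frac{cH^{j-1}}N\quad(1\le j\le k),\qquad \mathcal T_j(1_i)\ge \frac{cH^{j-1}}N\quad(j=2,3).$$

## 5. Statistical Efficiency of High-Order DSM

All proofs for this section are in Appendix E. Throughout, $d\ge13$.

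### 5.1. The Worst-Case Inefficiency

We construct a binary linear code $\mathcal C\subset\{\pm1\}^{d-1}$ and a parity $\chi$ of its coordinates. Let $p_0$ be uniform on $\{\pm1\}\times\mathcal C$, and let $\xi$ denote the first coordinate. Our family is
$$p_\theta\;\propto\;\exp\big(\theta(\xi+\gamma\chi)\big)\,p_0,\qquad \gamma=\kappa(d)^{-1/2}.\tag{3}$$
When $\kappa(d)$ is large, nearly all the information about $\theta$ is in the bit $\xi$. However, the high-order terms weight the parity so heavily that its sampling noise dominates the update.

**Theorem 5.1** (Sharp inefficiency). *If every atom of $q$ has mass at least $e^{-D}$, where $D\ge d$, then $\mathcal I\le C\kappa(D)$. The family (3) at $\theta^*=0$ has atoms of mass at least $2^{-d}$ and satisfies $\mathcal I\ge c\kappa(d)$.*

*In particular, over families with atoms of mass at least $e^{-d}$, the objective of Lu et al. (2022) has worst-case inefficiency*
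$$\Theta(1+\lambda_1d+\lambda_2d^2).$$

The loss appears already at sample sizes that do not depend on $d$.

**Theorem 5.2** (Finite samples). *There is an absolute constant $n_0$ such that, for every $n\ge n_0$, some $\theta^*\in(0,1]$ in the family (3) has the following properties.*

1. *With probability at least $1/3$, high-order DSM training from any initial value $\theta\le0$ satisfies, at all times,*
$$D_{\rm KL}(q\|p_\theta)\ge c\min\{1,\kappa(d)/n\}.$$
2. *With probability at least $0.99$, first-order DSM training from any initial value converges to a parameter with KL error at most $C/n$.*

### 5.2. Other Training Rules and Estimators

One might hope to avoid the loss by changing the regression targets or the stop-gradient. Since $\partial_\theta s_\theta=\nabla u_t$ is linear in $u$, any per-example gradient that has mean zero at the truth takes the form $Au$. Here $A$ is a linear map on mean-zero functions, not necessarily symmetric. Its inefficiency is (2) with $A$ in place of $K_q$.

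**Proposition 5.3.** *Suppose that at $p_0$ a rule penalizes score errors at least as strongly as $\mathcal J$, meaning that $\langle v,Av\rangle_{p_0}\ge Q(v,v)$ for all mean-zero $v$. Suppose also that $\langle\xi,A\xi\rangle_{p_0}\le M$. Then for some $\gamma\in\mathbb R$, its inefficiency on the family (3) at $\theta^*=0$ is at least $c\kappa(d)/M$.*

Moreover, no estimator at all can make the high-order errors as small as the KL error.

**Corollary 5.4** (Minimax bound). *For $q^\theta=(1+\theta\chi)p_0$,*
$$\liminf_{n\to\infty}\;n\,\inf_{\hat s}\sup_{|\theta|\le1/2}\mathbb E\,\mathcal J(\hat s-\nabla\log q^\theta_t)\ge c\kappa(d),$$
*where $\hat s$ ranges over all score estimators based on $n$ samples.*

**Remark 5.5.** Theorem 5.1 also holds when the traces are replaced by the Gaussian or Rademacher probe objectives of Lu et al. (2022, Appendix G). Its lower bound persists for the smooth densities $p_\theta*\mathcal N(0,\tau I)$, trained on the finite noise range $[\tau,1/\tau]$, once $\tau$ is small enough. Weights larger than one do not help: in that case the worst-case inefficiency is at least $cd$.

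### 5.3. Trade-off between Efficiency and the Likelihood Bound

By Theorem 5.1, the inefficiency stays bounded exactly when $\lambda_1=O(1/d)$ and $\lambda_2=O(1/d^2)$. We now show what is lost with such weights.

Take the data distribution $q=p_0$ from Section 5.1. Consider smooth nonzero errors $e$ that vanish for $t\notin[1,2]$, with $e$, its derivatives and $e\cdot\nabla\log q_t$ bounded. Let ${\rm KL}(e)$ be the error of the ScoreODE with score $\nabla\log q_t+e$, started from $q_2$. Define
$$\Lambda=\sup_e\;\lim_{\eta\to0}\frac{{\rm KL}(\eta e)}{\mathcal J(\eta e)}.$$
Any valid bound ${\rm KL}\le\Lambda'\mathcal J$ must have $\Lambda'\ge\Lambda$.

**Theorem 5.6** (Optimal trade-off). *Let $\mathcal I^*$ be the worst-case inefficiency over families with atoms of mass at least $e^{-d}$. For every choice of weights,*
$$\Lambda\cdot\mathcal I^*\ge c\,d .$$
*Conversely, if the only high-order weight is $\mu_2\in[1/d,1]$, then $\Lambda\le1/\mu_2$ and $\mathcal I^*\le C\mu_2d$.*

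For the ScoreSDE, first-order DSM has constant one in its KL bound and inefficiency one. For the ScoreODE, the best possible product is of order $d$, and orders above two do not improve it. The converse concerns small errors on a fixed noise range. On a range $[t_0,T]$, its bound on $\Lambda$ is multiplied by $\log(T/t_0)$.

## 6. Related Work

Koehler et al. (2023) relate the efficiency of classical score matching to isoperimetry, and Qin and Risteski (2024) extend this to generalized and annealed losses. Chewi et al. (2025) prove that first-order diffusion score matching is asymptotically efficient; see also Lütke Schwienhorst et al. (2026). The first-order case of Theorem 3.1 is therefore known. These works do not treat high-order DSM. Mixing two extreme eigenvectors, as in (3), is the classical way to make least squares inefficient (Bloomfield and Watson, 1975). Our contribution is to identify the operator and determine the size of its spectrum.

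High-order DSM was introduced by Meng et al. (2021). Zhang et al. (2025) give targets of every order and study their conditional variance at a given noisy input. The loss found here remains after the injected noise has been averaged out. Yakovlev et al. (2026) show that log-density Hessians can be estimated at the same rate in $n$ as scores, up to factors that depend on the dimension. Corollary 5.4 shows that a polynomial dimension factor is unavoidable for time-integrated errors, even with one parameter.

The thin posterior layers behind Theorem 4.2 are related to the collapse transition described by Biroli et al. (2024). Theorem 4.1 starts from the standard Bochner energy identity. In Theorem 5.6, the oscillating error follows the idea of an example of Li et al. (2024). Estimating density ratios through a Gaussian divergence is also classical; see Ambrosio and Figalli (2009).

## 7. Conclusion

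We determined the worst-case statistical cost of high-order DSM at every fixed order. Unit weight on order $j$ costs a factor $\Theta(d^{j-1})$ in sample size. No choice of weights gives both a dimension-free likelihood bound for ScoreODEs and the efficiency of maximum likelihood. These are worst-case statements about well-specified families, so they do not contradict the likelihood gains that Lu et al. (2022) observe with neural networks. Whether weights that adapt to the local posterior can avoid the trade-off remains open.

## Appendix A. Posterior estimates

Let $\varphi_i$ be the density of $\mathcal N(a_i,tI)$, and let $w_i=\pi_i\varphi_i/p_t$ be the posterior weights. Put
$$r_{il}=\frac{|a_i-a_l|}{\sqrt t},\qquad M_m=\sum_{i,l}w_iw_l\,r_{il}^m,\qquad b=\nabla\log p_t+\frac xt.$$
By Hölder's inequality, $M_m^{1/m}$ is nondecreasing in $m$, so $M_mM_{m'}\le M_{m+m'}$. Expectations are under $p_t$ unless stated otherwise.

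**Lemma A.1.**

(a) For $j\ge1$, $\;t^{j/2}|\nabla^ju_t|\le C_j\|u\|_\infty M_j$ and $t^{(j+1)/2}|\nabla^jb|\le C_jM_{j+1}$.

(b) $\mathbb E[w_iw_l]\le\sqrt{\pi_i\pi_l}\,e^{-r_{il}^2/8}$.

(c) For $j\ge0$ and $f=\nabla^ju_t$,
$$\frac d{dt}\mathbb E|f|^2=-\mathbb E|\nabla f|^2-\frac{2j}t\mathbb E|f|^2+2\mathbb E\langle f,G\rangle,\qquad |G|\le\sum_{l=1}^j\binom jl|\nabla^lb|\,|\nabla^{j+1-l}u_t| .$$

*Proof.* (a) Under the posterior at $x$, let $Y$ be $x_0/\sqrt t$ minus its mean. With posterior expectations,
$$u_t(x+\sqrt tz)=\mathbb E[ue^{z\cdot Y}]\big/\mathbb E[e^{z\cdot Y}].$$
Likewise, $\log p_t+|\cdot|^2/(2t)$ evaluated at $x+\sqrt tz$ equals $\log\mathbb Ee^{z\cdot Y}$ plus an affine function of $z$. A derivative of order $m$ at $z=0$ of either expression is a sum of a bounded number of tensor products of moments of total degree $m$. By Hölder's and Jensen's inequalities, each product has norm at most $\mathbb E|Y|^m\le M_m$, times $\|u\|_\infty$ in the first case.

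(b) We have $p_tw_iw_l\le p_t\sqrt{w_iw_l}=\sqrt{\pi_i\pi_l\varphi_i\varphi_l}$, and $\int\sqrt{\varphi_i\varphi_l}=e^{-r_{il}^2/8}$.

(c) Let $s=\nabla\log p_t$ and $\mathcal D=\partial_t-\frac12\Delta-s\cdot\nabla$. Both $p_t$ and $p_tu_t$ solve the heat equation, so $\mathcal Du_t=0$. Differentiating $j$ times with $s=b-x/t$ gives $\mathcal Df=-jf/t+G$, where $G$ obeys the stated bound by the Leibniz rule.

For $F=|f|^2$, integration by parts gives $\mathbb E[\Delta F+s\cdot\nabla F]=0$. Hence
$$\frac d{dt}\mathbb EF=\mathbb E\big[\partial_tF+\tfrac12\Delta F\big]=\mathbb E\,\mathcal DF=2\mathbb E\langle f,\mathcal Df\rangle-\mathbb E|\nabla f|^2.$$
There are no boundary terms, because all functions grow at most polynomially and $p_t$ has Gaussian tails. ∎

By (b), for $m\ge1$ the function $\mathbb EM_m$ is integrable against $dt/t$ and vanishes as $t\to0$ and $t\to\infty$. By (a), all $\mathcal E_j$ and $\mathcal T_j$ are therefore finite, and $t^j\mathbb E|\nabla^ju_t|^2$ vanishes at both ends for $j\ge1$.

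Part (b) also shows that the expected posterior variance vanishes as $t\to0$, so $\mathbb Eu_t^2\to\mathbb E_pu^2$. As $t\to\infty$, we have $w_i(x_t)\to\pi_i$ in probability, so $\mathbb Eu_t^2\to(\mathbb E_pu)^2$. Thus (c) with $j=0$ gives $\mathcal E_1(u)=\operatorname{Var}_p(u)$.

We also use the standard Gaussian integration by parts identity. For $z\sim\mathcal N(0,I)$ and a smooth vector field $F$ with bounded derivatives,
$$\mathbb E(\operatorname{div}F-z\cdot F)^2=\mathbb E|F|^2+\mathbb E\operatorname{tr}\big((\nabla F)^2\big)\le\mathbb E|F|^2+\mathbb E|\nabla F|^2.\tag{4}$$

## Appendix B. Proof of Theorem 3.1

If $x_t=a_i+\sqrt t\epsilon$, the bracket in (1) equals $w_i(x_t+\sqrt tz)/w_i(x_t)$. Hence
$$R_j=-t^{j/2}\,\nabla^jw_i/w_i.$$
We also have $\partial_\theta\log p_{\theta,t}=(u_\theta)_t$, $\;w_i=(1_i)_t$ and $\varphi_i=w_ip_t/\pi_i$. Substituting these into the definition of $g_\theta$ gives
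$$g_\theta(a_i)=Q(1_i,u_\theta)/\pi_i=(K_{p_\theta}u_\theta)(a_i).$$
The integrals converge absolutely by Cauchy–Schwarz. Since $Q(1,\cdot)=0$, we have $\mathbb E_{p_\theta}g_\theta=0$.

Locally in $\theta$, the weights $w_i$ and the density $p_{\theta,t}$ change by bounded factors, uniformly in $(x,t)$. Lemma A.1 and dominated convergence then show that $g_\theta$ is continuous in $\theta$. Therefore
$$\mathbb E_qg_\theta=\sum_i(q-p_\theta)(a_i)\,g_\theta(a_i)=-(\theta-\theta^*)\big(Q(u,u)+o(1)\big),$$
where $Q(u,u)\ge\|u\|_q^2>0$. This function changes sign at $\theta^*$, so consistent roots exist by the law of large numbers. Any consistent root satisfies
$$(\hat\theta-\theta^*)\big(Q(u,u)+o_P(1)\big)=\sum_i(\hat q-q)(a_i)\,g_{\hat\theta}(a_i)=\mathbb E_{\hat q}K_qu+o_P(n^{-1/2}).$$
Thus $\sqrt n(\hat\theta-\theta^*)$ is asymptotically normal with variance $\|K_qu\|_q^2/Q(u,u)^2$. Finally, $2D_{\rm KL}(q\|p_\theta)=(\theta-\theta^*)^2(\|u\|_q^2+o(1))$. ∎

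## Appendix C. Proof of Theorem 4.1

Assume $\mathbb E_pu=0$ and $\|u\|_p=1$. Then $\|u\|_\infty^2\le e^H$, and $\sum_{i,l}\sqrt{\pi_i\pi_l}\le N\le e^H$.

**Frobenius terms.** We argue by induction, starting from $\mathcal E_1=1$. Put $U_j=t^{j/2}|\nabla^ju_t|$. Multiply Lemma A.1(c) by $t^j$, integrate over $t$, and apply part (a). This gives
$$\mathcal E_{j+1}+j\mathcal E_j\le C\sum_{l=1}^j\int_0^\infty\mathbb E\big[U_jM_{l+1}U_{j+1-l}\big]\frac{dt}t .\tag{5}$$
Let $m=2j+2$, $\rho^2=32H$ and $\mathcal B=\{(x,t):M_m>2\rho^m\}$.

Outside $\mathcal B$ we have $M_{l+1}\le2\rho^{l+1}$. By Cauchy–Schwarz and the induction hypothesis, the contribution of this region to the $l$-th term of (5) is at most
$$CH^{(l+1)/2}\sqrt{\mathcal E_j\mathcal E_{j+1-l}}\le CH^{(l+1)/2+(j-1)/2+(j-l)/2}=CH^j.$$

On $\mathcal B$, the integrand is at most $Ce^HM_m$ by Lemma A.1(a). The pairs with $r_{ii'}\le\rho$ contribute at most $\rho^m<M_m/2$ to $M_m$, so
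$$M_m\le2\sum_{i,i'}w_iw_{i'}\,r_{ii'}^m\,1\{r_{ii'}>\rho\}.$$
Apply Lemma A.1(b), and change variables from $t$ to $r=r_{ii'}$ in each summand. The contribution of $\mathcal B$ is at most
$$Ce^{2H}\int_\rho^\infty r^{m-1}e^{-r^2/8}dr\le Ce^{2H-\rho^2/16}=C .$$
Hence $\mathcal E_{j+1}\le CH^j$.

**Trace terms.** For $z\sim\mathcal N(0,I_d)$, integration by parts gives
$$\mathbb E|z|^2|F|^2=d\,\mathbb E|F|^2+2\mathbb E\langle F,(z\cdot\nabla)F\rangle\le d\,\mathbb E|F|^2+\tfrac12\mathbb E|z|^2|F|^2+2\mathbb E|\nabla F|^2.$$
Thus $\mathbb E|z|^2|F|^2\le2d\,\mathbb E|F|^2+4\mathbb E|\nabla F|^2$. Combining this with (4) for $F=\nabla f$ yields
$$\mathbb E(\Delta f)^2\le10\,\mathbb E|\nabla^2f|^2+(4d+2)\,\mathbb E|\nabla f|^2.$$
Apply this to each entry of $z\mapsto(\nabla^{j-2}u_t)(a_i+\sqrt tz)$, average with weights $\pi_i$, and integrate against $t^{j-3}dt$. We obtain $\mathcal T_j\le10\mathcal E_j+(4d+2)\mathcal E_{j-1}$. ∎

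## Appendix D. Proof of Theorem 4.2

Put $r=t^{-1/2}$ and $W(z)=w_i(a_i+z/r)$. Let $P$ be one of the operators $\nabla^j$, $\Delta$ (with $j=2$) or $\nabla\Delta$ (with $j=3$). Since $p_t\ge\varphi_i/N$, it suffices to prove
$$\int_0^\infty\mathbb E_{z\sim\mathcal N(0,I)}|PW|^2\,\frac{dr}r\ge cH^{j-1}.\tag{6}$$

Write $z=ya_i+z'$ with $z'\perp a_i$. For $l\ne i$, set $\zeta_l=z'\cdot a_l$ and $\beta_l=1-a_i\cdot a_l=|a_l-a_i|^2/2\in[\frac12,2]$. Then $W=\sigma(L)$, where $\sigma(v)=1/(1+e^{-v})$ and
$$L=-\log\sum_{l\ne i}\exp\big(r(\zeta_l-\beta_l(y+r))\big).$$
Let $\omega_l$ be the summands normalized to sum to one. The $l$-th exponent has gradient $r(a_l-a_i)$ in $z$. Therefore
$$\frac r2\le\partial_yL\le2r,\qquad\Delta L\le0,\qquad|\nabla L|^2-\Delta L=r^2\sum_l\omega_l|a_l-a_i|^2\le4r^2.\tag{7}$$
For fixed $r$ and $z'$, let $y_*$ be the unique zero of $L$.

**Step 1: each layer has large derivatives.** We claim that
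$$\int_{|y-y_*|\le C/r}|PW|^2dy\ge c\,r^{2j-1}.\tag{8}$$

For $P=\nabla^j$, take $\delta=4(j+1)/r$ and $y_m=y_*+(\frac12-m)\delta$ for $0\le m\le j$. By (7), $W(y_0)\ge1-e^{-j-1}$, and $W(y_m)\le e^{-j-1}$ for $m\ge1$. So the $j$-th finite difference of $W$ on these points is at least $1-2^je^{-j-1}\ge\frac12$. It is also at most
$$\delta^{j-1}\int_{y_j}^{y_0}|\partial_y^jW|\,dy\le\delta^{j-1}\Big(j\delta\int_{y_j}^{y_0}|\partial_y^jW|^2dy\Big)^{1/2}.$$
This proves (8) in this case.

For $P=\Delta$, use $\Delta W=\sigma''(L)|\nabla L|^2+\sigma'(L)\Delta L$. Where $1\le L\le2$, both terms are nonpositive and $|\nabla L|^2\ge r^2/4$. Hence $|\Delta W|\ge c_0r^2$ there, for an absolute constant $c_0\in(0,1)$. By (7), this interval has length at least $1/(2r)$ and lies within $4/r$ of $y_*$. This gives (8).

For $P=\nabla\Delta$, note that $|\sigma''(v)|\le\sigma'(v)\le e^{-v}$, so $|\Delta W|\le4r^2e^{-L}$ by (7). Between the levels $L=1$ and $L=\log(8/c_0)$, the function $\Delta W$ therefore changes by at least $c_0r^2/2$. Both levels lie within $C/r$ of $y_*$. Cauchy–Schwarz applied to $\partial_y\Delta W$ gives (8).

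**Step 2: the layer crosses the bulk of the Gaussian.** By a union bound, the event $\max_l|\zeta_l|\le3\sqrt H$ has probability at least $1-2e^{H-9H/2}\ge\frac12$. Fix $z'$ in this event.

The function $h(r)=y_*+r$ is determined by $\sum_le^{r(\zeta_l-\beta_lh)}=1$. This sum has $e^H$ terms, so one term is at least $e^{-H}$ and one is at most $e^{-H}$. It follows that
$$h\le2\big(H/r+3\sqrt H\big),\qquad h\ge\tfrac12\big(H/r-3\sqrt H\big),$$
the second inequality holding whenever its right side is positive. Thus $y_*>0$ at $r=\sqrt H/4$, and $y_*<0$ at $r=7\sqrt H$. So $y_*$ vanishes at some $r_0$ between these two values.

Implicit differentiation gives
$$h'(r)=\frac{\sum_l\omega_l\log\omega_l}{r^2\sum_l\omega_l\beta_l}\in\Big[-\frac{2H}{r^2},\,0\Big].$$
Hence $|y_*|\le33$ for $r\in[r_0,r_0+1]$. For these $r$, the interval in (8) lies in $\{|y|\le C\}$, where the normal density is at least $c$.

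Integrating (8) against $dr/r$ over $[r_0,r_0+1]$ gives at least $cr_0^{2j-2}\ge cH^{j-1}$. Averaging over $z'$ proves (6). ∎

## Appendix E. Proofs for Section 5

### E.1. The construction

We use the Gilbert–Varshamov argument. Let $m=d-1$, and regard $\{\pm1\}^m$ as a group under coordinatewise multiplication. By Hoeffding's inequality, the set $S$ of vectors with coordinate sum above $m/2$ has at most $2^me^{-m/8}$ elements.

Let $\mathcal C$ be a maximal subgroup that meets $S$ only in the identity. Then $\mathcal CS$ is the whole group, since a vector outside it could be adjoined to $\mathcal C$. Hence $N=|\mathcal C|\ge e^{m/8}>4$, and distinct codewords have inner product at most $m/2$.

The forms $\mathcal E_j$ and $\mathcal T_j$ are unchanged by dilating the support. So Theorem 4.2 applies to the uniform distribution on $\mathcal C$, with $H\ge cd$. The $N$ characters of $\mathcal C$, which are parities, form an orthonormal basis. So do the functions $\sqrt N\,1_i$. Computing the trace of $Q$ in both bases gives
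$$\sum_\chi Q(\chi,\chi)=N\sum_iQ(1_i,1_i)\ge cN\kappa(d).$$
Choose $\chi$ with $Q(\chi,\chi)\ge c\kappa(d)$. It is nonconstant, because $Q(1,1)=0$.

Now pass to $p_0$ on $\Gamma=\{\pm1\}\times\mathcal C$. The posterior factorizes, so $Q$ of a function of one factor can be computed on that factor alone. Theorem 4.1 in dimension one gives $Q(\xi,\xi)\le C$.

The group $\Gamma$ acts on $\mathbb R^d$ by sign changes. These are isometries that preserve $p_0$, so $K=K_{p_0}$ commutes with the action. Each character of $\Gamma$ is therefore an eigenvector of $K$. In particular,
$$K\xi=\alpha\xi,\qquad K\chi=\beta\chi,\qquad 0<\alpha\le C,\qquad\beta\ge c\kappa(d).\tag{9}$$
For $\gamma=\kappa(d)^{-1/2}$, this implies
$$\alpha+\gamma^2\beta\le C\gamma^2\beta.\tag{10}$$

### E.2. Proof of Theorem 5.1

Theorem 4.1 with $H=D$ gives $\|K_q\|\le C\kappa(D)$. Since $\|K_qu\|_q^2\le\|K_q\|\,Q(u,u)$ and $\|u\|_q^2\le Q(u,u)$, we get $\mathcal I\le C\kappa(D)$.

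For the family (3) at $\theta^*=0$, we have $u=\xi+\gamma\chi$. By (9) and (10),
$$\mathcal I=\frac{(1+\gamma^2)(\alpha^2+\gamma^2\beta^2)}{(\alpha+\gamma^2\beta)^2}\ge\frac c{\gamma^2}=c\kappa(d).\qquad∎$$

### E.3. Proof of Theorem 5.2

Take $\theta^*=c_1\min\{1,\sqrt{\kappa(d)/n}\}$ with a small constant $c_1\le1$. Under $q$, the signs $\xi$ and $\chi$ are independent, with means $\tanh\theta^*$ and $\tanh\gamma\theta^*$.

*Part 1.* The update at zero is $g_0=\alpha\xi+\gamma\beta\chi$. By (10),
$$0\le\mathbb E_qg_0\le C\theta^*\gamma^2\beta,\qquad\operatorname{Var}_q(g_0)\ge\tfrac13(\alpha^2+\gamma^2\beta^2)\ge\tfrac16\|g_0\|_\infty^2.$$
Thus $\sqrt n\,\mathbb E_qg_0/\sqrt{\operatorname{Var}_q(g_0)}\le Cc_1$, and the standardized third absolute moment is bounded by an absolute constant. By the Berry–Esseen theorem, $\mathbb E_{\hat q}g_0<0$ with probability at least $1/3$ when $c_1$ is small and $n\ge n_0$.

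On this event, the training flow cannot leave $(-\infty,0]$. For $\theta\le0$, Pinsker's inequality applied to $\xi$ gives
$$D_{\rm KL}(q\|p_\theta)\ge\tfrac12\tanh^2\theta^*\ge c\min\{1,\kappa(d)/n\}.$$

*Part 2.* First-order training is $\dot\theta=\mathbb E_{\hat q}(\xi+\gamma\chi)-\psi'(\theta)$, where $\psi(\theta)=\log\cosh\theta+\log\cosh\gamma\theta$. By Chebyshev's inequality, the empirical mean is within $\sqrt{200/n}$ of $\psi'(\theta^*)$ with probability at least $0.99$.

We have $0<\psi''\le2$ everywhere and $\psi''\ge\operatorname{sech}^22$ on $[-2,2]$. For $n\ge n_0$, the flow therefore converges to a point within $C/\sqrt n$ of $\theta^*$. Its KL error is at most $C/n$. ∎

### E.4. Proof of Proposition 5.3

Let $\alpha'=\langle\xi,A\xi\rangle\le M$ and $\beta'=\langle\chi,A\chi\rangle\ge c\kappa(d)$. Take $u=\xi\pm\sqrt{\alpha'/\beta'}\,\chi$. The quadratic form of $A$ is positive, so $0<\langle u,Au\rangle\le4\alpha'$. For one of the two signs,
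$$\|Au\|_{p_0}\ge\big|\langle\chi,A\xi\rangle\pm\sqrt{\alpha'\beta'}\big|\ge\sqrt{\alpha'\beta'}.$$
Since $\|u\|_{p_0}\ge1$, the inefficiency is at least $\beta'/(16\alpha')$. ∎

### E.5. Proof of Corollary 5.4

Take $\theta=1/(2\sqrt n)$. Then $D_{\rm KL}(q^\theta\|q^{-\theta})\le3\theta^2$. By Pinsker's inequality, the two laws of the sample are within total variation distance $2/3$.

Let $\chi_t$ be the posterior mean of $\chi$ under $q^0=p_0$. Then $q_t^{\pm\theta}=(1\pm\theta\chi_t)q^0_t\ge q^0_t/2$. The two scores differ by $e_\theta=2\nabla\operatorname{artanh}(\theta\chi_t)$.

For every $\hat s$, the two losses therefore sum to at least $\mathcal J_0(e_\theta)/4$, where $\mathcal J_0$ denotes $\mathcal J$ under $q^0$. Hence one of the two expected losses is at least $\mathcal J_0(e_\theta)/24$. By Fatou's lemma,
$$\liminf_{\theta\to0}\theta^{-2}\mathcal J_0(e_\theta)\ge2Q(\chi,\chi)\ge c\kappa(d).\qquad∎$$

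### E.6. Proof of Remark 5.5

*Probes.* The probe objectives replace $|R_2|^2$ by the unbiased estimate $|R_2v|^2$, and replace $\operatorname{tr}R_j$ by the contraction $R_j[v,v]$. For symmetric $S$ and either kind of probe,
$$|\operatorname{tr}S|^2\le\mathbb E_v|S[v,v]|^2\le|\operatorname{tr}S|^2+2|S|^2.$$
The proof of Theorem 3.1 thus applies with a quadratic form between $Q$ and $Q+2\nu_2\mathcal E_2+2\nu_3\mathcal E_3$. Theorem 4.1 gives the upper bound. Proposition 5.3 with $M=C$ gives the lower bound.

*Smooth densities.* Let $g^\tau$ be the update from the observation $x_0+\sqrt\tau\epsilon'$. The computation in Appendix B is linear in the Gaussian kernel, and averaging over $\epsilon'$ increases the variance of that kernel by $\tau$. So $\mathbb E[g^\tau\mid x_0]=K^\tau u$, where $K^\tau$ is defined with $(t-\tau)^{j-1}1\{2\tau\le t\le\tau+1/\tau\}$ in place of $t^{j-1}$.

The estimating equation has slope $\langle u,K^\tau u\rangle$ and variance at least $\|K^\tau u\|^2$. As $\tau\to0$, dominated convergence gives $K^\tau\to K$, and the Fisher information $\mathbb Eu_\tau^2$ tends to $\|u\|^2$. The lower limit of the inefficiency is therefore at least (2).

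*Large weights.* Divide the objective by its largest weight, which leaves the estimator unchanged. The lower bound in E.1 and E.2 uses only that all weights are at most one and that $\mu_1>0$. After the division, $\kappa(d)\ge d$. ∎

### E.7. Proof of Theorem 5.6

Let $\mathcal Ae=\operatorname{div}e+e\cdot\nabla\log q_t$. Along a trajectory $X_t^\eta$ of the ODE with error $\eta e$, the continuity equations give
$$\frac d{dt}\log\frac{p_t^{\rm ODE}}{q_t}(X^\eta_t)=\frac\eta2\,\mathcal Ae(X^\eta_t,t).$$
The ratio equals one at $t=2$. Hence $f:=\log(q_1/p_1^{\rm ODE})=\frac\eta2\int_1^2\mathcal Ae(X_t^\eta,t)\,dt$, which is uniformly $O(\eta)$.

For $t\le1$, both laws move by the same invertible flow, so ${\rm KL}(\eta e)=\mathbb E_{q_1}f$. Since $\mathbb E_{q_1}e^{-f}=1$, this equals $\mathbb E_{q_1}[f+e^{-f}-1]$. Dominated convergence gives
$$\lim_{\eta\to0}\frac{{\rm KL}(\eta e)}{\eta^2}=\frac18\,\mathbb E\Big(\int_1^2\mathcal Ae(X_t^0,t)\,dt\Big)^2,\qquad X^0_t\sim q_t.\tag{11}$$

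**Lower bound.** Under $q_t$, the first coordinate $y$ is independent of the others. Its density $\rho_t$ and distribution function $F_t$ do not depend on $d$. Along exact trajectories, $F_t(y)$ is constant and uniformly distributed on $[0,1]$.

Fix a smooth $\phi$ supported in $(1,2)$ with $\int\phi=1$, and a nonzero smooth $\zeta$ supported in $[\frac14,\frac34]$. For $\omega\ge1$, put $h(v)=\omega^{-1}\zeta(v)\sin\omega v$ and
$$e(x,t)=\phi(t)\,\frac{h(F_t(y))}{\rho_t(y)}\,(1,0,\dots,0).$$
Then $\mathcal Ae=\phi(t)h'(F_t(y))$, so (11) equals $\frac18\int_0^1h'^2$. This integral is positive, continuous in $\omega$, and has a positive limit as $\omega\to\infty$. It is therefore at least $c$.

The tensor $\nabla^{j-1}e$ has one nonzero entry. This entry is at most $C\omega^{j-2}$ in absolute value, since $(y,t)$ ranges over a fixed compact set. Thus $\mathcal J(e)\le C\kappa(\omega^2)/\omega^2$. Taking $\omega^2=d$ gives $\Lambda\ge cd/\kappa(d)$. Theorem 5.1 gives $\mathcal I^*\ge c\kappa(d)$, and so $\Lambda\,\mathcal I^*\ge cd$.

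**Upper bound.** We have $\mathcal Ae=\mathbb E[\operatorname{div}e-e\cdot\epsilon/\sqrt t\mid x_t]$. Jensen's inequality and (4) give
$$t\,\mathbb E(\mathcal Ae)^2\le\mathbb E|e|^2+t\,\mathbb E|\nabla e|^2.$$
By Cauchy–Schwarz in $t$, the right side of (11) is at most
$$\frac18\int_1^2\frac{dt}t\cdot\int_1^2\big(\mathbb E|e|^2+t\,\mathbb E|\nabla e|^2\big)dt\le\frac{\mathcal J(e)}{\mu_2}.$$
Thus $\Lambda\le1/\mu_2$. On a general range $[t_0,T]$, the first integral equals $\log(T/t_0)$. Finally, Theorem 5.1 gives $\mathcal I^*\le C(1+\mu_2d)\le 2C\mu_2d$. ∎
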